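\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\Rall}{\calR_{\mathrm{all}}}
\newcommand{\Radd}{\calR_{\mathrm{add}}}
\newcommand{\Rker}{\calR_{\mathrm{ker}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bPhi}{\overline{\Phi}}
\newcommand{\bD}{\overline{\Delta}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal kernels for monitoring random walks with drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the kernel which detects a given nonparametric drift in a random walk with the smallest expected delay, when the average run length to a false alarm is at least $e^h$ and $h\to\infty$. All sequences of weights and thresholds are allowed to compete. To first order the best kernel rule is as fast as the best stopping rule, but it can lose a second-order term, which is governed by the onset of the drift. If the drift sets in like $s^\gamma$, the loss has exact order $h^{1/2-\gamma}$ for $0\le\gamma<1/2$, with an explicit constant, and it is $O(\log h)$ for $\gamma\ge 1/2$. For an abrupt onset the optimal kernel comes from a nonlinear differential equation and is asymptotically unique. Applying an arbitrary nonlinear function at each lag can lower the constant, but not the order.
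\end{abstract}

\maketitle

\section*{Introduction}

Weighted averages of past data are a standard tool for watching a time series. Moving sums, exponentially weighted moving averages (EWMA) and sequential kernel smoothers are all of this type. Whoever uses them faces two questions. Which weights are best? And how much is lost by using a weighted average at all? In this article we answer both questions, to second order, for a random walk $Y_n=X_1+\dots+X_n$ whose increments acquire the drift
$$
  E X_n=m_0([n-\nu]/h)
$$
after an unknown change-point $\nu$.

Steland (2005a) studied kernel smoothers for such a random walk and posed the problem of choosing the kernel for a given function $m_0$. For stationary observations, Steland (2005b) obtained the time reversal of $m_0$ as the solution. Both papers keep the threshold fixed and minimize the first-order limit of the delay, a quantity going back to Brodsky and Darkhovsky (1993). Thus the competing kernels need not have the same false alarm rate. Moreover, the kernel is identified only for lags up to the limiting delay, a limitation pointed out in Steland (2005a). It will turn out that the lags around and beyond that point decide the second-order behavior.

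Comparisons at a common false alarm rate have a long history. For a level shift, the best delay among all stopping rules is known from Lorden (1971), Pollak (1985) and Moustakides (1986). For first-order results on time-varying alternatives see Yakir, Krieger and Pollak (1999) and Liang, Tartakovsky and Veeravalli (2023). Run lengths of general weighted sums were analyzed by Lai (1974) and B\"ohm and Hackl (1990). Srivastava and Wu (1993) showed that the EWMA loses a constant factor. The result closest to ours is that of Lai (1995), by which a moving sum with a well chosen window is first-order optimal for a level shift. Apley and Chin (2007) optimized the coefficients of a general linear filter numerically. We are not aware of an analytic solution beyond first order, or of a lower bound which separates all weighted sums from the optimal stopping rule.

This paper provides both. To give an example, suppose that $N(0,1)$ increments acquire the constant drift $\mu$, and require an average run length of at least $T$. The best stopping rule has delay $2\mu^{-2}\log T+O(1)$. We show that the best weighted sum has delay
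$$
  \frac{2\log T+2\kappa\sqrt{2\log T}}{\mu^2}+o(\sqrt{\log T}),
  \qquad \kappa=\int_\R\Bigl(\bPhi(s)^{1/2}-\bPhi(s)\Bigr)\,ds\approx0.7043,
$$
where $\bPhi=1-\Phi$ is the standard normal tail. The optimal rule compares the current level of the walk with a Nadaraya-Watson average of past levels, whose kernel is explicit, skewed and without a finite mean. No moving sum attains even the order of the second term. The general results cover exponential families, monotone drifts and nonlinear scores, and they exhibit a transition at the square-root onset.

Section~\ref{Model} introduces the model and the classes of rules. Section~\ref{Bench} records the benchmark set by arbitrary stopping rules. The minimal delay of kernel rules is given in Section~\ref{Asym}, and the optimal kernel in Section~\ref{Opt}. Section~\ref{Gauss} specializes to Gaussian increments. The proofs are collected in the appendix.

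\section{Model, method, and assumptions}
\label{Model}

\subsection{The random walk model}

We observe $Y_n=X_1+\dots+X_n$ sequentially and put $\calF_n=\sigma(X_1,\dots,X_n)$. Very rare false alarms depend on the tails of the increments, so these have to be specified.

\medskip
\noindent{\bf Assumption (A):} $F$ is a distribution with mean $0$ and variance $\sigma^2>0$, and $\psi(\theta)=\log\int e^{\theta x}\,dF(x)$ is finite in a neighborhood of an interval $[0,\bar\theta]$. The increments are independent, and each has an $F$-density of the form $f_\theta(x)=e^{\theta x-\psi(\theta)}$.
\medskip

Under the null hypothesis $P_\infty$ all increments have the density $f_0=1$. Under $P_\nu$, $\nu=0,1,\dots$, the increment $X_n$ has the density $f_{\theta([n-\nu]/h)}$, where $\psi'(\theta(s))=m_0(s)$. For Gaussian $F$ this means that the drift $m_0([n-\nu]/h)$ is added to i.i.d.\ noise.

\medskip
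\noindent{\bf Assumption (M):} The generic alternative $m_0$ vanishes on $(-\infty,0]$. On $(0,\infty)$ it is positive, nondecreasing, locally absolutely continuous and at most $\psi'(\bar\theta)$. One of the following conditions holds.
\begin{itemize}
\item[(M1)] {\em Jump:} $\mu=m_0(0+)>0$, and $m_0'$ is bounded.
\item[(M2)] {\em Cusp:} $m_0(s)\sim as^\gamma$ as $s\downarrow0$, and $m_0'(s)\le Cs^{\gamma-1}$, where $a>0$ and $0<\gamma<1/2$.
\item[(M3)] {\em Smooth onset:} $m_0(0+)=0$, and $m_0'(s)\le Cs^{-1/2}$.
\end{itemize}
Condition (M3) covers every truncated power $as^\gamma$ with $\gamma\ge1/2$. Assumptions (A) and (M) are in force throughout.

\begin{remark}
The classical problem of a change between two equivalent laws with likelihood ratio $\ell$ is included, if $E_\infty\ell^\theta<\infty$ for $\theta$ near $[0,1]$. Take the centered log-likelihood ratios as increments, and $\theta(s)=1$ for $s>0$.
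\end{remark}

\subsection{The monitoring procedures}

An {\em additive rule} is a stopping time
\begin{equation}\label{rule}
  S=\inf\Bigl\{n\ge1:\ \sum_{k=0}^{n-1}\chi_k(X_{n-k})>c_n\Bigr\}
\end{equation}
with Borel functions $\chi_k:\R\to\R$ and thresholds $c_n\in[-\infty,\infty]$. It is a {\em kernel rule} if $\chi_k(x)=w_kx$ for real weights $w_k$. All these objects may depend on $h$, $F$ and $m_0$. Nothing is assumed about sign, smoothness or decay of the weights. Since $\sum_kK_kY_{n-k}=\sum_k(K_0+\dots+K_k)X_{n-k}$, the smoothers of Steland (2005a) define kernel rules. Their normalization and truncation are absorbed in $c_n$.

We call a stopping time $S\ge1$ {\em feasible} if $E_\infty S\ge e^h$. This puts the delay and the drift on the same time scale. A constant factor in the exponent can be absorbed in $m_0$. We use the delay criterion of Pollak (1985),
$$
  \calR(S)=\sup_\nu E_\nu(S-\nu\mid S>\nu),
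$$
where the supremum is over all $\nu$ with $P_\infty(S>\nu)>0$. Let $\Rall\le\Radd\le\Rker$ be its infima over feasible stopping times, additive rules and kernel rules. Limits are taken as $h\to\infty$.

\section{Asymptotics for unrestricted rules}
\label{Bench}

Let us first fix the benchmark. Write $D(p\|q)=\int p\log(p/q)\,dF$ and $I(\theta)=D(f_\theta\|1)$. Define $s^*$, $I_*$ and $v$ by
$$
  \int_0^{s^*}I(\theta(s))\,ds=1,\qquad I_*=I(\theta(s^*)),\qquad
  v=\int_0^{s^*}\theta(s)^2\psi''(\theta(s))\,ds,
$$
and put
$$
  t^*=hs^*,\qquad \omega=\frac{\sqrt{vh}}{I_*},\qquad x_t=\frac{t-t^*}{\omega},\qquad H=\lceil t^*+h^{4/5}\rceil .
$$
After the change, the log-likelihood ratio reaches the level $h$ at a time which is approximately $t^*+\omega\xi$. Here and below $\xi$ is standard normal, with density $\varphi$.

\begin{proposition}\label{PropAll}
$\Rall=t^*+O(\log h)$.
\end{proposition}

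This follows by the methods of Lai (1998), and the short proof is included for completeness. For a constant drift, Pollak (1985) gives the error $O(1)$.

\section{Asymptotics for kernel rules}
\label{Asym}

A rule of the form (\ref{rule}) treats an observation according to its lag. It must therefore commit itself to the age that the change will have when it is detected. That age is uncertain by an amount of order $\omega$, and the cost of a wrong guess depends on how fast $m_0$ leaves zero.

\subsection{Limit theory for an abrupt onset}

Assume (M1). Put $\theta_+=\theta(0+)$, $g=f_{\theta_+}$ and $r=I(\theta_+)/I_*\in(0,1]$. For $u\in[0,1]$ we interpolate between the densities $1$ and $f_\theta$ by
$$
  g_{u,\theta}=\begin{cases}
   f_w,\ \text{ where }\psi'(w)=u\psi'(\theta), & \text{in the kernel case},\\
   1-u+uf_\theta, & \text{in the additive case}.
  \end{cases}
$$
In either case let $g_u=g_{u,\theta_+}$ and
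\begin{equation}\label{kappa}
  G(u)=(1-r)u+\frac{D(g_u\|1)}{I_*},\qquad
  \kappa=\int_\R\bigl\{G^{-1}(\bPhi(s))-\bPhi(s)\bigr\}\,ds .
\end{equation}
The function $u\mapsto D(g_u\|1)$ is strictly convex and has the continuous derivative $\int(g-1)\log g_u\,dF$, which vanishes at $0$. In the kernel case its second derivative is $\mu^2/\psi''(w)$. Since both interpolants have mean $u\mu$,
\begin{equation}\label{pyth}
  D(1-u+ug\,\|\,1)=D(f_w\|1)+D(1-u+ug\,\|\,f_w).
\end{equation}
Hence in both cases $G$ is an increasing bijection of $[0,1]$ with $cu^2\le G(u)<u$ on $(0,1)$, for some $c>0$. In particular, $0<\kappa<\infty$. We write $\kappa_{\mathrm{ker}}$ and $\kappa_{\mathrm{add}}$ when the cases have to be distinguished.

\begin{theorem}\label{ThJump}
Under {\rm (M1)},
$$
  \Rker=t^*+\kappa_{\mathrm{ker}}\,\omega+o(\sqrt h)
  \qquad\text{and}\qquad
  \Radd=t^*+\kappa_{\mathrm{add}}\,\omega+o(\sqrt h).
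$$
\end{theorem}

\begin{remark}
By (\ref{pyth}), $\kappa_{\mathrm{add}}\le\kappa_{\mathrm{ker}}$. For $0<u<1$ the equation $1-u+ug(x)=f_w(x)$ has at most two solutions. So the inequality is strict unless $F$ is a two-point law. Nonlinear scores thus help even for Gaussian data, although the log-likelihood ratio is linear.
\end{remark}

\subsection{Limit theory for a gradual onset}

If $m_0$ is continuous, the loss is smaller, and nonlinear scores no longer improve the expansion.

\begin{theorem}\label{ThGrad}
The following assertions hold for $\Rker$, and equally for $\Radd$.
\begin{itemize}
\item[(i)] Under {\rm (M2)},
$$
  \Rker=t^*+\frac{a^2\kappa_\gamma}{2\sigma^2I_*}\,\frac{\omega^{1+2\gamma}}{h^{2\gamma}}+o(h^{1/2-\gamma}),
  \qquad \kappa_\gamma=\int_\R\Var\bigl((\xi-x)_+^\gamma\bigr)\,dx .
$$
\item[(ii)] Under {\rm (M3)}, $\Rker=t^*+O(\log h)$.
\end{itemize}
\end{theorem}

Together with Proposition~\ref{PropAll}, the two theorems show that $\Rker-\Rall$ has exact order $h^{1/2-\gamma}$ for an onset $s^\gamma$ with $0\le\gamma<1/2$. For $\gamma\ge1/2$ the loss is at most logarithmic, and we do not determine its exact order.

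\begin{remark}
Let $\xi'$ be an independent copy of $\xi$. By scaling,
$$
  \kappa_\gamma=\tfrac12\,E|\xi-\xi'|^{1+2\gamma}\int_\R\bigl\{(1-x)_+^\gamma-(-x)_+^\gamma\bigr\}^2dx
  =\frac{\Gamma(1+\gamma)^2}{2\,\Gamma(\frac32+\gamma)\cos\pi\gamma}.
$$
Here the integral equals $\Gamma(1+\gamma)^2/\{\Gamma(2+2\gamma)\cos\pi\gamma\}$, as is known from the normalization of fractional Brownian motion (Mishura, 2008, Theorem 1.3.1). The pole at $\gamma=1/2$ marks the transition.
\end{remark}

\section{Optimal kernel choice}
\label{Opt}

We now describe the rules which attain these delays. Under (M1) define a function $z$ on $\R$ by
$$
  z'(s)=\frac1{G'(G^{-1}(\bPhi(s)))},\qquad Ez(\xi)=\kappa .
$$
Since $G'$ is bounded and $G'(u)\ge G(u)/u\ge c\sqrt{G(u)}$, we have
\begin{equation}\label{zprime}
  c\le z'(s)\le C\,\bPhi(s)^{-1/2}.
\end{equation}
Thus $z(\xi)$ is integrable and $z$ is a bijection of $\R$. Let $y=z^{-1}$ and $W=G^{-1}(\bPhi(y))$. The {\em taper} $W$ decreases from $1$ to $0$, and
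\begin{equation}\label{ode}
  y'=G'(W),\qquad W'=-\varphi(y).
\end{equation}
For the lags $0\le k<H$ we choose densities $q_k^*$ as follows.
\begin{itemize}
\item Under (M1), $q_k^*=g_{W(x_k),\tilde\theta_k}$, where $\tilde\theta_k=\max\{\theta([t^*-k]/h),\theta_+\}$.
\item Under (M2) or (M3), $q^*_k=f_{w}$, where $\psi'(w)=E\,m_0([t^*+\omega\xi-k]/h)$.
\end{itemize}
Put
\begin{equation}\label{Sstar}
  S^*=\inf\Bigl\{n\ge1:\ \sum_{k=0}^{H-1}\log q_k^*(X_{n-k})>h+\log2\Bigr\},
\end{equation}
where a term with $k\ge n$ is replaced by its null mean $-D(1\|q_k^*)$. This is an additive rule. Except in the additive case under (M1), we have $q_k^*=f_{w_k^*}$ for certain $w_k^*\ge0$. Then $S^*$ is the kernel rule with these weights and the constant threshold $h+\log2+\sum_k\psi(w_k^*)$.

\begin{theorem}\label{ThOpt}
The rule $S^*$ is feasible for every $h$, and $\calR(S^*)$ has the expansion stated for the respective class in Theorem~\ref{ThJump} or Theorem~\ref{ThGrad}.
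\end{theorem}

So the time-reversed drift has to be modified near the lag $t^*$. For a cusp it is smoothed with a Gaussian kernel of bandwidth $\omega$. For a jump the modification affects the limit law of the delay, and this feedback leads to the nonlinear system (\ref{ode}). The next theorem shows that the taper cannot be chosen differently.

\begin{theorem}\label{ThUnique}
Assume {\rm (M1)}, and let $S_h$ be feasible kernel rules with weights $w_k=w_k(h)$.
\begin{itemize}
\item[(i)] If $\calR(S_h)=\Rker+o(\sqrt h)$, there are constants $\lambda_h>0$ such that
$$
  \sum_{k<H}\min\{(\lambda_hw_k-w_k^*)^2,1\}=o(\sqrt h).
$$
\item[(ii)] If $m_0$ is constant on $(0,\infty)$ and $w_k=\mathbf 1(k<n_h)$ for arbitrary window lengths $n_h$, then $(\calR(S_h)-t^*)/\sqrt h\to\infty$.
\end{itemize}
\end{theorem}

\section{The Gaussian random walk}
\label{Gauss}

Let $F=N(0,\sigma^2)$. Then $\int_0^{s^*}m_0^2=2\sigma^2$, $v=2$ and $\omega=2\sigma^2\sqrt{2h}/m_0(s^*)^2$. Under (M1) the kernel case has $G(u)=(1-r)u+ru^2$ with $r=\mu^2/m_0(s^*)^2$.

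For a constant drift we get $G(u)=u^2$, and Theorem~\ref{ThJump} becomes the formula of the introduction. The optimal weights are proportional to $W(x_k)$, where $W$ is free of $\mu$ and $\sigma$ and is given in parametric form by
$$
  W(z(s))=\bPhi(s)^{1/2},\qquad
  z(s)=\frac12\Bigl\{\kappa+s+\int_{-\infty}^s\bigl(\bPhi(s')^{-1/2}-1\bigr)\,ds'\Bigr\}.
$$
Put $Y_i=0$ for $i\le0$ and $w_H^*=0$. Summation by parts turns the control statistic into $w_0^*(Y_n-\widehat m_n)$, where
$$
  \widehat m_n=\sum_{k=1}^HK_kY_{n-k}\Big/\sum_{k=1}^HK_k,\qquad K_k=w_{k-1}^*-w_k^* .
$$
For $k<H$ the weight $K_k$ is proportional to the mass of $[x_{k-1},x_k]$ under the probability density
$$
  K^*(x)=\varphi(y(x)),\qquad\text{where}\quad y'=2\,\bPhi(y)^{1/2}.
$$
Thus $\widehat m_n$ is a Nadaraya-Watson smoother with kernel $K^*$ and bandwidth $\omega$, placed at the lag $t^*$. The kernel $K^*$ is Lipschitz continuous. It has no finite mean, because $W=y'/2$ is not integrable at $+\infty$. It therefore lies outside the class of kernels considered by Steland (2005a).

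\section*{APPENDIX: PROOFS}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

Throughout, $h$ is large, and $C,c$ are positive constants which do not depend on $h$ or on the rule. Put $\theta_j=\theta(j/h)$. Under $P$, let $X_j$, $j\in\mathbb Z$, be independent with densities $f_{\theta_j}$. These are the data as seen from the change-point. Let $\Lambda_t=\sum_{j=1}^t\log f_{\theta_j}(X_j)$.

The function $\theta(\cdot)$ is bounded, monotone and Lipschitz near $s^*$. Therefore, for $0\le t\le H$,
\begin{equation}\label{mom}
  -C\le E\Lambda_t-h-I_*\omega x_t\le C(1+x_t^2),\qquad
  \Var\Lambda_t=vh+O(\omega(1+|x_t|)).
\end{equation}
The summands have uniformly bounded exponential moments, and $\Var\Lambda_H\sim vh$. So Chernoff's inequality gives
\begin{equation}\label{tail}
  P\bigl(\pm(\Lambda_t-E\Lambda_t)\ge sI_*\omega\bigr)\le e^{-0.49s^2},\qquad 0\le s\le\log h,\quad t\le H.
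\end{equation}
By the central limit theorem, $\xi_h=(h-\Lambda_{\lfloor t^*\rfloor})/(I_*\omega)$ converges in law to $\xi$. By Kolmogorov's inequality, for every fixed $L$,
\begin{equation}\label{local}
  \max_{|x_t|\le L}\Bigl|\frac{\Lambda_t-h}{I_*\omega}-(x_t-\xi_h)\Bigr|\stackrel{P}{\to}0 .
\end{equation}

\subsection*{The benchmark}

\begin{lemma}\label{LT}
Let $b=h+O(\log^2h)$ and $T_b=\min\{t\ge1:\Lambda_t>b\}\wedge H$. Then
$$
  x_{T_b}-\xi_h\stackrel{P}{\to}0,\qquad E\Lambda_{T_b}=b+O(\log h),\qquad ET_b=t^*+O(|b-h|+\log h).
$$
Moreover, $P(\Lambda_H\le b)$ and $E(b-\Lambda_H)^+$ are $O(h^{-2})$.
\end{lemma}

\begin{proof}
The last claim follows from (\ref{mom}), (\ref{tail}) and the Cauchy-Schwarz inequality. By (\ref{mom}), the monotonicity of $E\Lambda_t$ and Kolmogorov's inequality, $x_{T_b}$ is tight. So (\ref{local}) gives the first claim. The second follows from
$$
  b-(b-\Lambda_H)^+\le\Lambda_{T_b}\le b+\max_{j\le H}|\log f_{\theta_j}(X_j)| .
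$$
A union bound in (\ref{tail}) gives $P(|x_{T_b}|>C\sqrt{\log h})\le h^{-2}$, whence $Ex_{T_b}^2=O(\log h)$. Optional stopping of the martingale $\Lambda_t-E\Lambda_t$ and (\ref{mom}) now yield the third claim.
\end{proof}

The second part of the next lemma is the device of Lai (1998).

\begin{lemma}\label{LARL}
{\rm (i)} If $P_\infty(S=n)\le e^{-h}/2$ for all $n$, then $S$ is feasible.

{\rm (ii)} If $S$ is feasible, there is a $\nu_0$ with $P_\infty(S>\nu_0)>0$ and
$$
  P_\infty(S\le\nu_0+2H\mid S>\nu_0)\le\bar p:=4He^{-h}.
$$
\end{lemma}

\begin{proof}
For (i), $E_\infty S\ge\sum_{n\ge0}(1-ne^{-h}/2)^+\ge e^h$. If (ii) failed, then $P_\infty(S>2Hi)\le(1-\bar p)^i$ for all $i$, and $E_\infty S\le2H/\bar p<e^h$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropAll}]
Let $S$ be feasible, put $b=h-3\log h$, and compute $T_b$ from the data after $\nu_0$. Before time $\nu_0+T_b$ the likelihood ratio is at most $e^b$. Hence
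$$
  P_{\nu_0}(S-\nu_0<T_b\mid S>\nu_0)\le e^b\bar p=O(h^{-2}).
$$
Since $T_b\le H$ is independent of $\calF_{\nu_0}$, we get $\calR(S)\ge ET_b-o(1)\ge t^*-C\log h$.

Conversely, let $b=h+\log(2H)$. Stop at the first $n$ such that $\sum_{j=1}^t\log f_{\theta_j}(X_{n-t+j})>b$ for some $t\le\min(n,H)$. This rule is feasible by Markov's inequality and Lemma~\ref{LARL}~(i). The laws $f_\theta\,dF$ increase stochastically with $\theta$. So, given the past, each block of $H$ post-change observations passes without a signal with probability at most $P(\Lambda_H\le b)$. The delay is therefore at most $ET_b+o(1)\le t^*+C\log h$.
\end{proof}

\subsection*{Reduction to a boundary crossing problem}

We first show that a sum of functions of independent variables is, up to polynomial factors, a likelihood ratio test against a product measure.

\begin{lemma}\label{LHalf}
Suppose that each of $\chi_0,\dots,\chi_{H-1}$ attains its maximum on a set of $F$-measure at least $\eta$. For $\mathbf X=(X_0,\dots,X_{H-1})$ let $V=\sum_k\chi_k(X_k)$, and assume $0<F^H(V>c^*)\le p<1/2$. Then there is a $\lambda>0$ such that the densities $q_k\propto e^{\lambda\chi_k}$ satisfy
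$$
  V>c^*\quad\Longrightarrow\quad U:=\sum_k\log q_k(X_k)>\log\frac{\eta}{64H^2p}.
$$
\end{lemma}

\begin{proof}
Let $Q$ be the product measure with density $e^U$. The probability $Q(V>c^*)$ is continuous in $\lambda\ge0$. It is below $1/2$ at $\lambda=0$ and tends to $1$ as $\lambda\to\infty$. Choose $\lambda$ so that it equals $1/2$. Then $\{V>c^*\}=\{U>b\}$ for some $b$, and $q_k\le1/\eta$.

Let $\mathbf X,\mathbf X'$ be independent with law $Q$. Note that $Q(q_k(X_k)<1/(8H))\le1/(8H)$. Hence, with probability at least $1/4-1/8$, we have $U(\mathbf X)\le b<U(\mathbf X')$ and $q_k(X_k)\ge1/(8H)$ for all $k$. Replace the coordinates of $\mathbf X$ by those of $\mathbf X'$, one at a time. On this event each step raises $U$ by at most $\log(8H/\eta)$, and some step crosses $b$. Each of the $H$ new vectors has law $Q$, so
$$
  Q\bigl(b<U\le b+\log(8H/\eta)\bigr)\ge\frac1{8H}.
$$
Consequently $p\ge E_Q(e^{-U};U>b)\ge e^{-b}\eta/(64H^2)$.
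\end{proof}

From now on $\eps=1/\log h$. For positive densities we use the Hellinger-type divergence
$$
  d(p,q)=\frac1\eps\Bigl(1-\int p^{1-\eps}q^\eps\,dF\Bigr)=\int\iota_\eps(p,q)\,dF,
  \qquad \iota_\eps(p,q)=q-p-p\,\frac{(q/p)^\eps-1}{\eps}.
$$
We say that $q$ {\em has slope} $w$ if $\log q(x)-wx$ is constant outside a set of $F$-measure at most $1/h$.

\begin{lemma}\label{LRed}
Let $S$ be a feasible additive rule with $\calR(S)\le H-1$, and let $b=h-4\log^2h$. There are positive densities $q_0,\dots,q_{H-1}$ such that $\calR(S)\ge E\tau-o(1)$, where
$$
  \tau=\min\{t\ge1:\Lambda_t>b+\Delta(t)\}\wedge H,\qquad
  \Delta(t)=\sum_{k<H}d(f_{\theta_{t-k}},q_k).
$$
The density $q_k$ depends on $k$ only through $\chi_k$, and $q_k=1$ if $\chi_k=0$. For a kernel rule there is a $\lambda>0$ such that each $q_k$ has slope $\lambda w_k$.
\end{lemma}

\begin{proof}
{\em Step 1: removing the remote past.} Take $\nu_0$ from Lemma~\ref{LARL}, and put $\nu=\nu_0+H$ and $p=h^3\bar p$. For $\nu<n\le\nu+H$ write the signal condition as $V_n>C_n$, where $V_n=\sum_{k<H}\chi_k(X_{n-k})$. Then $C_n$ is $\calF_{n-H}$-measurable, and $V_n$ is independent of $\calF_{n-H}$. Let $c^*$ be the smallest number with $P_\infty(V_n>c^*)\le p$, and let
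$$
  \Omega_n=\{S>\nu_0,\ C_n<c^*\}\in\calF_{n-H}\subset\calF_\nu .
$$
On $\Omega_n$ the conditional null probability of $V_n>C_n$ exceeds $p$. Hence
$$
  pP_\infty(\Omega_n)\le P_\infty(\nu_0<S\le n)\le\bar p\,P_\infty(S>\nu_0).
$$
Let $\tau_1=\min\{t\ge1:V_{\nu+t}>c^*\}\wedge H$, which is independent of $\calF_{\nu_0}$. On $\{S>\nu\}\setminus\bigcup_n\Omega_n$ we have $S-\nu\ge\tau_1$. As $P_\nu=P_\infty$ on $\calF_\nu$,
$$
  E_\nu(S-\nu)^+\ge P_\infty(S>\nu_0)\,\{E_\nu\tau_1-H\bar p-H^2h^{-3}\}.
$$
Since $0<P_\infty(S>\nu)\le P_\infty(S>\nu_0)$, this gives $\calR(S)\ge E_\nu\tau_1-o(1)$. We now shift time by $\nu$ and work under $P$.

{\em Step 2: passing to a likelihood ratio.} Replace $\chi_k$ by $\min(\chi_k,d_k)$, where $d_k$ is the smallest number with $F(\chi_k>d_k)\le\eta$. This preserves the bound $p$ on the null probability, and the new function is maximal on a set of measure at least $\eta$. By H\"older's inequality, $P(\chi_k(X_j)>d_k)\le C\eta^c$. Take $\eta=h^{-C'}$ with $C'\ge1$ large. Then, with probability $1-O(h^{-2})$, none of $V_1,\dots,V_H$ is altered, so $E\tau_1$ changes by $o(1)$.

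If now $F^H(V>c^*)=0$, then $\tau_1=H$, contrary to $\calR(S)\le H-1$. So Lemma~\ref{LHalf} applies. It gives densities $q_k$ with the stated properties such that $V_t>c^*$ implies
$$
  U_t:=\sum_{k<H}\log q_k(X_{t-k})>h-C\log h .
$$

{\em Step 3: comparison with $\Lambda_t$.} For $t\le H$, independence gives
$$
  Ee^{\eps(U_t-\Lambda_t)}=\prod_{k<H}\{1-\eps\,d(f_{\theta_{t-k}},q_k)\}\le e^{-\eps\Delta(t)} .
$$
By Markov's inequality, with probability at least $1-Hh^{-3}$ we have $\Lambda_t\ge U_t+\Delta(t)-3\log^2h$ for all $t\le H$. On this event $\tau\le\tau_1$.
\end{proof}

\subsection*{The limit problem}

Under (M1) put $J(u)=u-G(u)$, $A(u)=D(g\|g_u)/I_*$ and $B(u)=D(1\|g_u)/I_*$. In both cases $\int(1-u+ug)\log g_u\,dF=D(g_u\|1)$. Together with the derivative given after (\ref{kappa}), this yields
\begin{equation}\label{tangent}
  uA(u)+(1-u)B(u)=J(u),\qquad A(u)-B(u)=J'(u).
\end{equation}
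Thus $B(u)$ and $A(u)$ are the values at $0$ and $1$ of the tangent at $u$ to the strictly concave function $J$. In particular, $A$ and $B$ are bounded and monotone.

\begin{lemma}\label{LDiv}
Let $q=q^{(h)}$ be positive densities. In the kernel case assume that $q$ has slope $w=w^{(h)}$.
\begin{itemize}
\item[(i)] Under {\rm (M1)}, for $0<u<1$,
$$
  \liminf\,\{u\,d(g,q)+(1-u)\,d(1,q)\}\ge I_*J(u).
$$
In the kernel case, convergence to $I_*J(u)$ implies $w\to(\psi')^{-1}(u\mu)$.
\item[(ii)] In the kernel case, $d(f_\theta,q)\ge c\min\{(w-\theta)^2,1\}$ for $0\le\theta\le\bar\theta$.
\item[(iii)] Let $\vartheta_h\to0$. Uniformly in $q$ and in random variables $\Theta\in[0,\vartheta_h]$,
$$
  E\,d(f_\Theta,q)\ge\tfrac12\sigma^2\Var\Theta-o(\vartheta_h^2).
$$
\end{itemize}
\end{lemma}

\begin{proof}
For numbers $p,q>0$, the function $\iota_\eps(p,q)$ is convex in $q$ with minimum $0$ at $q=p$. As $\eps\downarrow0$, it increases locally uniformly to $\iota_0(p,q)=p\log(p/q)-p+q$. Put $\iota_0(p,0)=\iota_0(p,\infty)=\infty$. Then $\liminf\iota_\eps(p,q_h)\ge\iota_0(p,q)$ whenever $q_h\to q\in[0,\infty]$.

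(i) Pointwise, $u\iota_0(g,q)+(1-u)\iota_0(1,q)$ is minimal at $q=1-u+ug$. Fatou's lemma and (\ref{tangent}) settle the additive case.

In the kernel case, consider a subsequence along which the expression has a finite limit and the measures of the exceptional sets are summable. For almost every $x$ we then eventually have $\log q(x)=wx+w'$, with constants $w'=w'^{(h)}$. If $(w,w')$ were unbounded, $|wx+w'|$ would tend to infinity along a further subsequence for all $x$ with at most one exception. As $F$ is nondegenerate, Fatou's lemma rules this out. So we may assume $(w,w')\to(w_0,w_0')$. By Fatou's lemma the limit is at least
$$
  uI(\theta_+)-w_0u\mu-w_0'-1+e^{w_0'+\psi(w_0)}
  \ \ge\ uI(\theta_+)-\{w_0u\mu-\psi(w_0)\}\ \ge\ I_*J(u).
$$
The last inequality is strict unless $w_0=(\psi')^{-1}(u\mu)$.

(ii) We have $\iota_\eps(p,q)\ge\iota_{1/2}(p,q)=(\sqrt p-\sqrt q)^2$. Fix two disjoint compact intervals of positive $F$-measure. An affine function of slope $w-\theta$ has modulus at least $c|w-\theta|$ throughout one of them. Apply this to $\log(q/f_\theta)$ outside the exceptional set.

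(iii) Fix $L$ and let $|x|\le L$, so that $f_\theta(x)=1+\theta x+O(\theta^2)$. Projecting $q(x)$ onto the interval $\{f_\theta(x):0\le\theta\le\vartheta_h\}$ does not increase any $\iota_\eps(f_\theta(x),q(x))$. On that interval $\partial_q^2\iota_\eps=(1-\eps)p^{1-\eps}q^{\eps-2}=1+o(1)$. Hence
$$
  E\,\iota_\eps(f_\Theta(x),q(x))\ge(\tfrac12-o(1))\Var f_\Theta(x)\ge\tfrac12x^2\Var\Theta-o(\vartheta_h^2).
$$
Integrate over $|x|\le L$ and let $L\to\infty$.
\end{proof}

The next lemma solves the variational problem which produces (\ref{kappa}) and (\ref{ode}).

\begin{lemma}\label{LVar}
Let $\alpha,\beta\ge0$ be bounded measurable functions on $\R$ such that, almost everywhere, $u\alpha+(1-u)\beta\ge J(u)$ for all $u\in[0,1]$. Put $\delta(x)=\int_{-\infty}^x\alpha+\int_x^\infty\beta$.
\begin{itemize}
\item[(i)] If a real random variable $Z$ satisfies $Z-\delta(Z)\ge\xi$ almost surely, then $E(Z-\xi)\ge\kappa$. Equality implies $Z=z(\xi)$ and $(\alpha,\beta)=(A(W),B(W))$ almost everywhere.
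\item[(ii)] For $(\alpha,\beta)=(A(W),B(W))$, the function $\delta$ equals $\delta^*(x):=x-y(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The function $\delta$ is finite somewhere, hence everywhere. So $\tilde y(x)=x-\delta(x)$ is Lipschitz, at most $x$, and unbounded above. Its running maximum $\bar y$ is Lipschitz and maps $\R$ onto $\R$. Let $Z_0=\inf\{x:\tilde y(x)\ge\xi\}\le Z$. Then $\tilde y(Z_0)=\xi$ and $P(Z_0>x)=p(x):=\bPhi(\bar y(x))$. By Fubini's theorem,
\begin{equation}\label{fubini}
  E(Z_0-\xi)=E\delta(Z_0)=\int\{p\alpha+(1-p)\beta\}\,dx .
\end{equation}
Put $u=G^{-1}(p)$, so that $u-p=J(u)$. Almost everywhere,
\begin{equation}\label{calib}
  p\alpha+(1-p)\beta=u\alpha+(1-u)\beta-J(u)(\alpha-\beta)\ge J(u)(1-\alpha+\beta)=J(u)\,\tilde y'.
\end{equation}
The left side is also at least $J(p)>0$, and $\bar y'\in\{0,\tilde y'\}$ almost everywhere. Hence (\ref{fubini}) is at least
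$$
  \int J(u)\,\bar y'\,dx=\int J(G^{-1}(\bPhi(s)))\,ds=\kappa .
$$

In the case of equality, $Z=Z_0$ and $\bar y'>0$ almost everywhere, so $\tilde y=\bar y$. Moreover, (\ref{calib}) is an equality. Thus the line through $(0,\beta)$ and $(1,\alpha)$ touches $J$ at $u\in(0,1)$, and $(\alpha,\beta)=(A(u),B(u))$. By (\ref{tangent}), $\tilde y'=G'(G^{-1}(\bPhi(\tilde y)))$. So $\tilde y^{-1}-z$ is constant, and the constant is $0$ because $EZ_0=\kappa$.

(ii) Let $p=\bPhi(y)$. By (\ref{tangent}) and (\ref{ode}), $p\alpha+(1-p)\beta=J(W)y'$. As above, $E\delta(z(\xi))=\kappa$, so $\delta$ is finite. The function $x-\delta(x)-y(x)$ has derivative $0$, and its mean at $x=z(\xi)$ is $\kappa-\kappa-0=0$.
\end{proof}

\subsection*{Lower bounds}

The upper bounds in Theorems~\ref{ThJump} and \ref{ThGrad} are contained in Theorem~\ref{ThOpt}, which is proved afterwards.

\begin{proof}[Proof of the lower bound in Theorem~\ref{ThJump}]
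Consider feasible rules $S_h$ of the given class with $\calR(S_h)\le t^*+O(\omega)$ along a sequence $h\to\infty$. It suffices to prove the bound along a subsequence. Take $q_k$, $b$ and $\tau$ from Lemma~\ref{LRed}, and let $Z_h=x_\tau$. Since $\tau\ge T_b$, Lemma~\ref{LT} gives
\begin{equation}\label{excess}
  Z_h-x_{T_b}\ge0,\qquad E(Z_h-x_{T_b})\le\frac{\calR(S_h)-t^*}{\omega}+o(1).
\end{equation}
So $(Z_h,\xi_h)$ is tight. Put $k(x)=\lfloor t^*+\omega x\rfloor$, $\bar A=A(0)+B(1)$, and
$$
  \alpha_h(x)=\min\{d(g,q_{k(x)})/I_*,\bar A\},\qquad
  \beta_h(x)=\min\{d(1,q_{k(x)})/I_*,\bar A\},
$$
with the value $\bar A$ if $k(x)\notin[0,H)$. Pass to a subsequence along which $(Z_h,\xi_h)\to(Z,\xi)$ in law and $(\alpha_h,\beta_h)\to(\alpha,\beta)$ weakly$^*$ in $L^\infty$.

By concavity,
\begin{equation}\label{trunc}
  J(u)<\bar A\min(u,1-u),\qquad 0<u<1 .
\end{equation}
Hence, despite the truncation, Lemma~\ref{LDiv}~(i) gives $\liminf\{u\alpha_h(x)+(1-u)\beta_h(x)\}\ge J(u)$ for each $x$. By Fatou's lemma, applied for rational $u$, the pair $(\alpha,\beta)$ satisfies the hypothesis of Lemma~\ref{LVar}.

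Fix $L>1$ and let $|x_t|,|x_k|\le L$. If $k\ge t$, then $f_{\theta_{t-k}}=1$. If $k<t$, then $\|f_{\theta_{t-k}}-g\|_{L^1(F)}=O(h^{-1/2})$. H\"older's inequality gives $|d(p,q)-d(p',q)|\le\eps^{-1}\|p-p'\|_{L^1(F)}^{1-\eps}$, so $f_{\theta_{t-k}}$ may be replaced by $g$ at a cost of $o(1)$ per lag. Let $\delta_L(x)=\int_{-L}^x\alpha+\int_x^L\beta$, and let $\Delta_L(t)$ be the part of $\Delta(t)$ which comes from the lags with $|x_k|>L$. The primitives of $\alpha_h$ and $\beta_h$ converge locally uniformly. Therefore
$$
  \Delta(t)\ge I_*\omega\,\delta_L(x_t)+\Delta_L(t)-o(\omega)\qquad\text{uniformly for }|x_t|\le L .
$$
On $\{|Z_h|\le L\}$ we have $\Lambda_\tau>b+\Delta(\tau)$, so (\ref{local}) yields
\begin{equation}\label{key}
  Z_h-\xi_h\ge\delta_L(Z_h)+\frac{\Delta_L(\tau)}{I_*\omega}-o_P(1).
\end{equation}
In the limit, $Z-\xi\ge\delta_L(Z)$ almost surely on $\{|Z|<L\}$. Letting $L\to\infty$ gives $Z-\delta(Z)\ge\xi$. By (\ref{excess}), Fatou's lemma and Lemma~\ref{LVar},
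$$
  \liminf\frac{\calR(S_h)-t^*}{\omega}\ge E(Z-\xi)\ge\kappa .\qedhere
$$
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{ThGrad}]
For (ii) use Proposition~\ref{PropAll}. For (i), consider feasible additive rules with $\calR(S_h)\le t^*+O(h^{1/2-\gamma})$, and define $\tau$ and $Z_h$ as before. Then (\ref{excess}) shows that $Z_h\to\xi$ in law. Since $I(\theta_j)\le I_*+o(1)$ for $j\le H$, optional stopping and Lemma~\ref{LT} give
\begin{equation}\label{wald}
  (I_*+o(1))\,E(\tau-T_b)\ge E\Lambda_\tau-E\Lambda_{T_b}\ge E(\Delta(\tau);\tau<H)-C\log h .
\end{equation}
Let $e_h=(\omega/h)^\gamma$. Uniformly for $|x_t|,|x_k|\le L$,
$$
  \theta_{t-k}=a\sigma^{-2}e_h\{(x_t-x_k)_+^\gamma+o(1)\}.
$$
Apply Lemma~\ref{LDiv}~(iii) to $\Theta=\theta_{\tau-k}$, conditionally on $|Z_h|\le L$, and sum over the lags with $|x_k|\le L$. This gives
$$
  \liminf\frac{E(\Delta(\tau);\tau<H)}{\omega e_h^2}
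  \ge\frac{a^2}{2\sigma^2}\,P(|\xi|\le L)\int_{-L}^L\Var\bigl((\xi-x)_+^\gamma\bigm||\xi|\le L\bigr)\,dx .
$$
As $L\to\infty$, the lower limit of the right side is at least $a^2\kappa_\gamma/(2\sigma^2)$, by Fatou's lemma. Combine this with (\ref{wald}) and $\calR(S_h)\ge t^*+E(\tau-T_b)-C\log^2h$.
\end{proof}

\subsection*{The optimal rule}

Now let $b=h+\log2$, $t_0=\lfloor t^*-\omega\log h\rfloor$, $U_t=\sum_{k<H}\log q_k^*(X_{t-k})$, and, for $t\le H$,
$$
  M_t=\Lambda_t-U_t=\sum_{k<H}M_{t,k},\qquad M_{t,k}=\log\frac{f_{\theta_{t-k}}}{q_k^*}(X_{t-k}).
$$

\begin{lemma}\label{LUp}
Let $t_0<t_1\le H$. Suppose that $\rho>0$ and numbers $\bD(t)$ satisfy $Ee^{\rho(M_t-\bD(t))}\le h^{-3}$ for $t_0\le t\le t_1$. Put $p_t=P(\Lambda_t\le b+\bD(t))$. If $p_{t_1}\le1/3$, then
$$
  \calR(S^*)\le t_0+\sum_{t=t_0}^{t_1-1}p_t+2Hp_{t_1}+o(1).
$$
\end{lemma}

\begin{proof}
Fix $\nu$ and put $\nu'=(\nu-H)^+$. Let $\tau'$ be the first $t\ge1$ such that the statistic in (\ref{Sstar}) exceeds $b$ at time $\nu+t$. It is independent of $\calF_{\nu'}$, so
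$$
  E_\nu(S^*-\nu)^+\le P_\infty(S^*>\nu')\,E_\nu\tau' .
$$
All $q_k^*$ are nondecreasing, so the absence of a signal is a decreasing event. Decreasing events in independent variables are positively correlated (Esary, Proschan and Walkup, 1967). Hence $P_\infty(S^*>\nu)\ge(1-He^{-b})P_\infty(S^*>\nu')$, and it remains to bound $E_\nu\tau'$.

Replacing missing terms by their means replaces $M_t$ by a conditional expectation. By Jensen's and Markov's inequalities, $P_\nu(\tau'>t)\le p_t+h^{-3}$ for $t_0\le t\le t_1$. The statistics at the times $\nu+t_1+iH$, $i\ge1$, are independent of each other and of $\calF_{\nu+t_1}$. Each is stochastically larger than $U_{t_1}$, and so exceeds $b$ with probability at least $1/2$. Thus $E_\nu(\tau'-t_1)^+\le2H(p_{t_1}+h^{-3})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThOpt}]
Under $P_\infty$ the exponential of the statistic in (\ref{Sstar}) has mean at most $1$. So $S^*$ is feasible by Lemma~\ref{LARL}~(i). In view of the lower bounds, it remains to bound $\calR(S^*)$ from above.

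{\em Cases {\rm (M2)} and {\rm (M3)}.} Put $\gamma=1/2$ under (M3), $e_h=(\omega/h)^\gamma$ and $t_1=\lfloor t^*+\omega\log h\rfloor$. On $[0,\bar\theta]^2$, the divergence $D(f_\theta\|f_w)$ is comparable to $(\theta-w)^2$ and to $(\psi'(\theta)-\psi'(w))^2$. For small fixed $\rho$, Taylor's formula therefore gives $\log Ee^{\rho M_t}\le\rho(1+C\rho)EM_t$. We may thus take
$$
  \bD(t)=(1+C\rho)EM_t+3\rho^{-1}\log h .
$$
By assumption, $|m_0(s)-m_0(s')|\le C|s_+^\gamma-(s')_+^\gamma|$. With $N=1+|x|+|\xi|$ we also have
$$
  |(x-x')_+^\gamma-(\xi-x')_+^\gamma|\le CN(1+|x'|)^{\gamma-1}.
$$
Indeed, for $|x'|\ge2N$ this is the mean value theorem, and otherwise the left side is at most $N^\gamma$. It follows that
\begin{equation}\label{dom}
  0\le EM_{t,k}\le Ce_h^2(1+x_t^2)(1+|x_k|)^{2\gamma-2}.
\end{equation}
Hence $EM_t\le C(1+x_t^2)h^{1/2-\gamma}$ under (M2), and $EM_t\le C(1+x_t^2)\log h$ under (M3).

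By (\ref{mom}) and the Berry-Esseen inequality, uniformly for $t_0\le t\le t_1$,
$$
  p_t\le\bPhi(x_t-s_t)+Ch^{-1/2},\qquad s_t=\frac{\bD(t)+C(1+x_t^2)}{I_*\omega}.
$$
Since $s_t\log h\to0$, we have $\bPhi(x_t-s_t)=\bPhi(x_t)+(1+o(1))s_t\varphi(x_t)$. Further, $t_0+\sum_t\bPhi(x_t)=t^*+O(1)$, and $Hp_{t_1}\to0$ by (\ref{tail}). Lemma~\ref{LUp} yields
$$
  \calR(S^*)\le t^*+\frac{1+C\rho+o(1)}{I_*\omega}\sum_{t=t_0}^{t_1}\varphi(x_t)\,EM_t+O(\log h).
$$
Under (M3) this is $t^*+O(\log h)$. Under (M2), as $(x_t,x_k)\to(x,x')$,
$$
  e_h^{-2}EM_{t,k}\to\frac{a^2}{2\sigma^2}\bigl\{(x-x')_+^\gamma-E(\xi-x')_+^\gamma\bigr\}^2 .
$$
By (\ref{dom}) and dominated convergence, $\sum_t\varphi(x_t)EM_t\sim\omega^2e_h^2a^2\kappa_\gamma/(2\sigma^2)$. Let $\rho\to0$.

{\em Case {\rm (M1)}.} If $r<1$, take $t_1=\lfloor t^*+\omega\log h\rfloor$. If $r=1$, then $m_0=\mu$ on $(0,s^*]$, and $S^*$ is the rule designed for the constant drift $\mu$. A larger drift only shortens its delay. In this case we may therefore assume $m_0=\mu$ on $(0,\infty)$, and we take $t_1=H$. Put $l_h=h^{-1/2}\log h$. In both cases, for $t_0\le t\le t_1$,
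\begin{equation}\label{lip}
  |\theta_{t-k}-\tilde\theta_k|\le Cl_h\quad(k<t),\qquad
  |\tilde\theta_k-\theta_+|\le Cl_h\quad(k\ge t_0).
\end{equation}

Let $\rho=h^{-2/5}$. For $k<t_0$ we have $1-W(x_k)\le\Phi(y(x_k))\le\Phi(x_k)\le1/h$, because $G(u)\le u$ and $\delta^*\ge0$. So $|w_k^*-\theta_{t-k}|\le Cl_h$ in the kernel case, and $q_k^*\ge(1-1/h)f_{\tilde\theta_k}$ in the additive case. Either way, $\log Ee^{\rho M_{t,k}}\le C\rho\, l_h^2$.

There remain $O(h^{4/5})$ lags $k\ge t_0$. Uniformly in $u$ and $\theta$,
$$
  |\log g_{u,\theta}(x)|+|\partial_\theta\log g_{u,\theta}(x)|\le C(1+|x|).
$$
Hence $\log Ee^{\rho M_{t,k}}\le\rho EM_{t,k}+C\rho^2$, and by (\ref{lip}),
\begin{equation}\label{layer}
  EM_{t,k}=O(l_h)+\begin{cases}I_*A(W(x_k)),&t_0\le k<t,\\ I_*B(W(x_k)),&k\ge t.\end{cases}
\end{equation}
The functions $A(W)$ and $B(W)$ are bounded and monotone. By Lemma~\ref{LVar}~(ii), the main terms in (\ref{layer}) add up to at most $I_*\omega\delta^*(x_t)+C$. Thus Lemma~\ref{LUp} applies with $\bD(t)=I_*\omega\delta^*(x_t)+Ch^{2/5}\log h$. By (\ref{mom}), uniformly in $t$,
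$$
  p_t\le P\bigl(\Lambda_t-E\Lambda_t\le-I_*\omega\{y(x_t)-o(1)\}\bigr).
$$

The central limit theorem gives $\limsup p_t\le\bPhi(y(x))$ as $x_t\to x$. By (\ref{zprime}), $x\le Ce^{0.26y(x)^2}$ for large $x$. So (\ref{tail}) gives $p_t\le Cx_t^{-9/5}$ for $1\le x_t\le x_{t_1}$. If $r=1$, then $x_{t_1}\ge ch^{3/10}$, and $Hp_{t_1}=O(h^{0.46})$. If $r<1$, then $y'\ge1-r$, and $Hp_{t_1}\to0$ by (\ref{tail}). Lemma~\ref{LUp} and Fatou's lemma now give
$$
  \limsup\frac{\calR(S^*)-t^*}{\omega}\le\int\bigl\{\bPhi(y(x))-\mathbf 1(x<0)\bigr\}\,dx=Ez(\xi)=\kappa .\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThUnique}]
We use the notation of the proof of the lower bound in Theorem~\ref{ThJump}, and again argue along subsequences.

(i) Take $\lambda_h$ from Lemma~\ref{LRed}. Equality holds in Lemma~\ref{LVar}, so $(\alpha,\beta)=(A(W),B(W))$, $Z=z(\xi)$ and $Z-\xi=\delta^*(Z)$. The bounded functions $W\alpha_h+(1-W)\beta_h-J(W)$ have a nonnegative lower limit at every point and tend weakly$^*$ to $0$. They therefore tend to $0$ locally in $L^1$, and almost everywhere along a subsequence. At such a point $x$ the truncation is eventually inactive, by (\ref{trunc}). Lemma~\ref{LDiv}~(i) then shows that $\lambda_hw_{k(x)}-w^*_{k(x)}\to0$. Hence the lags with $|x_k|\le L$ contribute $o(\omega)$ to the sum in question.

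Let $\eta_L=\int_{-\infty}^{-L}\alpha+\int_L^\infty\beta$, which tends to $0$ as $L\to\infty$. On $\{|Z|<1\}$, an event of positive probability, we have $Z-\xi-\delta_L(Z)=\eta_L$. By (\ref{key}) there are times $t$ with $|x_t|<1$ and $\Delta_L(t)\le I_*\omega(\eta_L+o(1))$. Lemma~\ref{LDiv}~(ii) gives
$$
  \sum_{|x_k|>L}\min\{(\lambda_hw_k-\theta_{t-k})^2,1\}\le C\omega(\eta_L+o(1)).
$$
For these $t$, (\ref{lip}) holds without any modification of $m_0$. Since $(w_k^*-\theta_{t-k})^2\le C\,EM_{t,k}$, the estimate for $k<t_0$ and (\ref{layer}) give the same bound with $w_k^*$ in place of $\lambda_hw_k$. Combine the two bounds and let $L\to\infty$.

(ii) Suppose that $(\calR(S_h)-t^*)/\omega$ is bounded along a subsequence. As before we obtain limits with $Z-\delta(Z)\ge\xi$. So $\delta$ is finite and $x-\delta(x)$ is unbounded above. The densities $q_k$ coincide for $k<n_h$ and equal $1$ for $k\ge n_h$. We may assume that $x_{n_h}\to\bar x\in[-\infty,\infty]$.

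If $\bar x<\infty$, then $\alpha=r=1$ and $\beta=0$ to the right of $\bar x$. Thus $x-\delta(x)$ is eventually constant, which is a contradiction. If $\bar x=\infty$, then $\alpha$ and $\beta$ are constant, and they vanish because $\delta$ is finite. This contradicts $u\alpha+(1-u)\beta\ge J(u)>0$.
\end{proof}

\end{document}
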